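# The Price of No-Substitution in $k$-Median Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

In sequential no-substitution clustering, a point of an i.i.d. stream can become a center only at the moment it arrives. We study the cost of this restriction relative to an offline algorithm that chooses $k$ centers from a pool of $n$ points drawn from the same distribution. When only some points are eligible to be centers, we determine this cost exactly. For every stream length between $\omega(n)$ and $o(n^{k/(k-1)})$, the optimal factor is $1+2(1-1/k)^k$, which tends to $1+2/e$. When all points are eligible, the optimal factor lies between $1.5$ and $1.55$ for every $k\ge2$ and every stream length between $\omega(n)$ and $o(n^2)$. The upper bounds come from an efficient black-box reduction. The lower bounds hold for every algorithm, even one that knows the distribution. We also show that no fixed polynomial stream length removes the loss: with $n^c$ points, the worst factor over all $k$ is between $1+\Omega(c^{-3/2})$ and $1+O(c^{-1})$.

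## 1 Introduction

Representatives of a population must often be recruited on the spot. A clinic, for example, has to enroll a patient in a study during the visit, and cannot undo the enrollment when a better candidate appears. Hess and Sabato (2020) formalized such problems as *no-substitution $k$-median clustering*. Points arrive i.i.d. from an unknown distribution on a bounded metric space, and at most $k$ of them are selected, each immediately and irrevocably. The risk is the expected distance from a fresh point to the nearest selected one.

Hess and Sabato asked how much is lost relative to offline selection. Their algorithm SKM converts any offline algorithm into a no-substitution algorithm and doubles its approximation factor. They showed that SKM cannot avoid this doubling. Their exponential-time algorithm SKM2 matches the best worst-case offline factor. On the distributions that determine that factor, however, the good centers never appear in the sample, so hindsight is of no use. These results therefore leave the value of hindsight undetermined.

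We measure it by comparing the two settings on the same distribution. The offline algorithm sees a pool of $n$ points, and the no-substitution algorithm sees a stream of $m$ points. For one center, any $m=\omega(n)$ makes up for the lack of hindsight. For two centers it does not, because of the birthday paradox. A pool contains about $n^2$ pairs, while an algorithm that has committed to its first center has only $m$ ways to complete the pair. We determine how much such coincidences are worth.

**Our contributions.** We allow a set of *eligible* points to which the centers are restricted, such as the patients who consent to the study. The setting of Hess and Sabato is the case in which every point is eligible. Let
$$\alpha_k:=1+2(1-1/k)^k<1+2/e .$$

1. We give an efficient algorithm, BKM, that makes one call to an arbitrary offline algorithm. On every distribution, its expected risk is at most $\alpha_k$ times the offline risk, plus $\epsilon$. It reads $O_\epsilon(n)$ points, with a constant that is independent of $k$ and of the metric space. If all points are eligible, the factor is also at most $1.55$ (Theorem 3.1).
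2. No algorithm that reads $o(n^{k/(k-1)})$ points can improve on $\alpha_k$. If all points are eligible, no algorithm that reads $o(n^2)$ points can improve on $3/2$ (Theorem 3.5).
3. For every fixed $\epsilon$, a stream of polynomial length gives the factor $1+\epsilon$ for all $k$, and the degree must grow polynomially in $1/\epsilon$. Length $n^{O(1/\epsilon)}$ is sufficient, and length $n^{\Omega(\epsilon^{-2/3})}$ is necessary (Theorems 4.1 and 4.2).

To our knowledge, the best previous factor for this comparison was $2$, with all points eligible, and no lower bound above $1$ was known.

### Related Work

Ben-David (2007) studied offline selection of centers from an i.i.d. sample. Work that followed Hess and Sabato (2020) considers a fixed data set in random or adversarial order, and allows more than $k$ centers (Moshkovitz, 2021; Bhattacharjee and Moshkovitz, 2021; Hess et al., 2021). Sabato and Hess (2018) showed that reproducing the exact output distribution of a pool algorithm can require an exponentially long stream. Here only the risk has to be matched.

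Giving the online algorithm more samples than the offline one is known in the study of prophet inequalities as *competition complexity* (Brustle et al., 2024; Cruz-Ossa et al., 2026; Azar and Biran, 2026). These works consider a single selection or additive objectives. For example, a factor of $\Theta(\log\log(1/\epsilon))$ more samples recovers a $1-\epsilon$ fraction of the best single reward. Submodular prophet inequalities (Rubinstein and Singla, 2017) approximate the reduction in risk, which gives no multiplicative bound on the risk itself.

Several of our tools are borrowed. Describing a center by a ball around a nearby *leader* is due to Cohen-Addad et al. (2019). The relaxation we use, and the idea of opening the leader with a fixed probability, are due to Anand and Lee (2024), who obtained an offline parameterized factor of $1.546$. Our online solver combines decreasing thresholds (Badanidiyuru and Vondrák, 2014) with a quadratic queue potential (Tassiulas and Ephremides, 1992). The first lower bound uses the partition systems of Feige (1998) and the metric of Guha and Khuller (1999). The main new step in the upper bound is Lemma 3.3, which shows that once the leaders are revealed, the offline centers are still spread widely enough to be matched by a stream of length $O(n)$.

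## 2 Setting and Preliminaries

Write $[k]=\{1,\dots,k\}$ and $a^+=\max(a,0)$. An *instance* consists of a metric space $(\mathcal X,\rho)$ with $\rho\le1$, a distribution $P$ on $\mathcal X$, and a set $F\subseteq\mathcal X$ of eligible points. All sets that we use are assumed measurable. Balls are closed. For a finite set $T$, let $\rho(x,T)=\min_{z\in T}\rho(x,z)$, with $\rho(x,\emptyset)=1$. The risk of $T$ is $R(P,T)=\mathbb E_{x\sim P}\,\rho(x,T)$. For a sample $Q$, we write $R(Q,T)$ for the empirical risk.

A *no-substitution algorithm* reads i.i.d. points from $P$ and selects at most $k$ eligible ones, each upon arrival. It can compute distances and test eligibility. Its output is denoted $T_{\rm out}$.

An *offline rule* $\mathcal A$ maps a pool $S\sim P^n$, where $n\ge k$, to a set of at most $k$ eligible points of $S$. It may use independent randomness, including a separate sample. Define
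$$R_n(\mathcal A):=\mathbb E\,R(P,\mathcal A(S)),\qquad \mathrm{OPT}_n:=\mathbb E\min_{T\subseteq S\cap F,\ |T|\le k}R(P,T).$$
The *optimal factor* for a stream length $m(n)$ is the infimum of all $\alpha$ for which some algorithms reading $m(n)$ points guarantee $\mathbb E\,R(P,T_{\rm out})\le\alpha\,\mathrm{OPT}_n+o(1)$ as $n\to\infty$, uniformly over instances.

We use a standard consequence of Hoeffding's lemma. If $\mathcal T$ is a finite family of center sets that is independent of the i.i.d. sample $Q$, then
$$\mathbb E\max_{T\in\mathcal T}\big(R(P,T)-R(Q,T)\big)\le\sqrt{\ln|\mathcal T|/(2|Q|)}.\tag{1}$$

## 3 An Efficient Algorithm: BKM

BKM (Backlog $k$-Median) begins as SKM does. It runs the offline rule and waits for a new point close to each offline center. These points, the leaders, are then used to define balls. BKM finds a fractional clustering inside the balls, and rounds it as it is being found.

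Fix an integer $u\ge2$, and set
$$\epsilon=\frac1u,\quad \tau=\frac uk,\quad \Delta=\frac{\tau}{u^2},\quad C=u^2(15u^3)^{\min(k,u^2)},\quad N=u^4Cn,\quad m=4u^8Cn .$$

The algorithm evaluates risks on a sample $Q$. Let $\mathrm{gain}(z\mid T)=R(Q,T)-R(Q,T\cup\{z\})$. This quantity can only decrease as $T$ grows.

The last phase uses a set $T_0$ of selected points and a collection of *slots* $i$, each with a leader $\ell_i$ and a radius $r_i$. In terms of these we make the following definitions.

- A point $z$ is *light* if $z\in F$ and $\mathrm{gain}(z\mid T_0)\le\tau$. It is *admissible* for slot $i$ if it is light and lies in $\mathrm{Ball}(\ell_i,r_i)$.
- Let $\Omega=\{(x,t):x\in Q,\ 0\le t<\rho(x,T_0)\}$. Let $\mu$ be the product of the uniform distribution on $Q$ and Lebesgue measure, so $\mu(\Omega)\le1$.
- Let $d_i(x,z)=\max(\rho(x,z),r_i)$ and $D_i(z)=\{(x,t)\in\Omega:d_i(x,z)\le t\}$. Then $\mu(D_i(z))\le\mathrm{gain}(z\mid T_0)$.
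- Given a *backlog* $h:\Omega\to\{0,\dots,u\}$, the *score* of $z$ for slot $i$ is $\epsilon\int_{D_i(z)}h\,d\mu$. Scores of light points lie in $[0,\tau]$.

---

**Algorithm 1: BKM.** Input: $k,n,u$, an offline rule $\mathcal A$, and $p\in\{0,1/5\}$. The value $1/5$ is used only if $F=\mathcal X$.

**Phase 0 (offline solution).** Read $m/2$ points as $Q$ and $n$ points as $S$. Let $\{c_1,\dots,c_{k'}\}=\mathcal A(S)$. Discard a uniformly random set of $\lfloor\epsilon k\rfloor$ indices of $[k]$.

**Phase 1 (leaders).** Read $uk$ points as $\Lambda_0$. For each remaining $i\le k'$, let $r_i$ be $\rho(c_i,\Lambda_0)$ rounded up to a multiple of $\epsilon$. Read $u^2k$ points as $\Lambda$, and let $\ell_i$ be the first of them in $\mathrm{Ball}(c_i,r_i)$. When $\ell_i$ arrives, with probability $p$, independently for each $i$, select it and call $i$ *settled*. The slots are the indices that obtain a leader.

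**Phase 2 (large gains).** Set $T_0=\emptyset$ and read $un$ points. Whenever an eligible $z$ has $\mathrm{gain}(z\mid T_0)>\tau$, select it and add it to $T_0$.

**Phase 3 (fractional solution).** Draw an independent uniform $s_i\in[u^2]$ for each slot, and set $h\equiv0$. For each round $s=1,\dots,u^2$:

1. Mark all slots, including the settled ones, as vacant.
2. For each $\theta=\tau-\Delta,\tau-2\Delta,\dots,0$, read a block of $N$ points. Whenever a point $z$ is admissible for a vacant slot and has score at least $\theta$ for it, choose one such slot $i$ and do the following:
   - *Assign* $z$ to $i$, which is then no longer vacant.
   - Replace $h$ by $(h-1)^+$ on $D_i(z)$.
   - Select $z$ if $s=s_i$ and $i$ is not settled.
3. Replace $h$ by $\min(h+1,u)$.

---

Each slot accounts for at most one selection. Phase 2 makes fewer than $1/\tau=\epsilon k$ selections, because its gains sum to at most $1$. Hence $|T_{\rm out}|\le k$. Apart from $Q$, the algorithm reads at most $(1+u)^2n+u^4N\le m/2$ points. Each $h(x,\cdot)$ is a step function with $O(u^2k)$ steps. The running time is therefore polynomial in $m$, plus one call to $\mathcal A$.

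### 3.1 Risk upper bound for BKM

**Theorem 3.1.** *For every instance, every $n\ge k$ and every offline rule $\mathcal A$, BKM reads at most $n\cdot(1/\epsilon)^{O(\min(k,\,\epsilon^{-2}))}$ points and satisfies*
$$\mathbb E\,R(P,T_{\rm out})\le\alpha\,R_n(\mathcal A)+22\epsilon .$$
*Here $\alpha=\alpha_k$ if $p=0$, and $\alpha=1.55$ if $p=1/5$ and $F=\mathcal X$.*

To compare with $\mathrm{OPT}_n$, let $\mathcal A$ minimize, by exhaustive search, the empirical risk on a separate sample of $u^2n$ points. Eq. (1) gives $R_n(\mathcal A)\le\mathrm{OPT}_n+\epsilon$. Letting $\epsilon\to0$ slowly shows that the optimal factor is at most $\alpha$ whenever $m=\omega(n)$.

Alternatively, let $F=\mathcal X$ and let $\mathcal A$ be an efficient $\beta$-approximation algorithm in the sense of Hess and Sabato. Then BKM is efficient, and it replaces the factor $2\beta$ of SKM by $1.55\beta$. Its guarantee holds in expectation, and its additive error decays more slowly than that of SKM.

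For the proof, define a *fractional solution* to be a tuple $y=(y_i)$, in which $y_i$ is a measure on $\mathrm{Ball}(\ell_i,r_i)$ of total mass $|y_i|\le1$. Its coverage of $\omega\in\Omega$ and its cost are
$$y(\omega)=\sum_i y_i\{z:\omega\in D_i(z)\},\qquad L(y)=\int_\Omega(1-y(\omega))^+\,d\mu .$$
The function $L$ is convex and non-increasing. We first bound the loss from rounding. The scheme is that of Anand and Lee (2024), and we give a short analysis that accounts for $T_0$.

**Lemma 3.2.** *Let each $y_i$ be either zero or a finitely supported probability measure. Form $T'$ by taking, independently for each $i$ with $y_i\ne0$, the leader $\ell_i$ with probability $p$ and a draw from $y_i$ otherwise. Then $\mathbb E\,R(Q,T_0\cup T')\le\alpha L(y)$, with $\alpha$ as in Theorem 3.1.*

*Proof.* Fix $x\in Q$ and let $b=\rho(x,T_0)$. Order the pairs $(i,z)$ with $d_i(x,z)<b$ by increasing $d_i(x,z)$. Collect their $y$-mass in this order, until one unit is collected or the pairs run out.

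Let $v_i$ be the mass collected from slot $i$, and let $q_i(t)$ be the part of it with $d_i(x,z)\le t$. Put $q=\sum_iq_i$ and $v_0=1-\sum_iv_i$. The contribution of $x$ to $L(y)$ is
$$L_x=\int_0^b(1-q(t))\,dt=v_0b+\sum_i\int_0^b(v_i-q_i(t))\,dt .$$
If nothing is collected, then $L_x=b$ and the bound for $x$ is immediate. Below we consider only slots with $v_i>0$.

Let $a_i$ be the smallest value of $d_i(x,z)$ collected from slot $i$. Since $r_i\le a_i$, the leader $\ell_i$ is within $2a_i$ of $x$, and all of $\mathrm{Ball}(\ell_i,r_i)$ is within $3a_i$ of $x$. Let $G_i(t)$ be the probability that the point taken for slot $i$ is farther than $t$ from $x$. Then
$$G_i(t)\le\begin{cases}1-(1-p)q_i(t)&t<2a_i,\\ (1-p)(1-q_i(t))&2a_i\le t<3a_i,\\ 0&t\ge3a_i,\end{cases}$$
and $\mathbb E\,\rho(x,T_0\cup T')\le\int_0^b\prod_iG_i(t)\,dt$.

Suppose that $p=0$, and let $a=\min_ia_i$, so that $a\le L_x$. By the AM–GM inequality and convexity,
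$$\prod_iG_i\le(1-q/k)^k\le1-q+q(1-1/k)^k .$$
Moreover, $q(t)=0$ for $t<a$, and the product vanishes for $t\ge3a$. The integral is thus at most $L_x+2a(1-1/k)^k\le\alpha_kL_x$.

Suppose that $p=1/5$. Let $f(v)=(1-4v/5)^{1/v}$ and $g(v)=(4(1-v)/5)^{1/v}$. The weighted AM–GM inequality gives $\prod_iG_i\le v_0+\sum_iv_iG_i^{1/v_i}$. Raised to the power $1/v_i$, each bound on $G_i$ is convex in $q_i\in[0,v_i]$ and is at most $1$ at $q_i=0$. Bounding it by its chord, and using $q_i(t)=0$ for $t<a_i$, we get
$$v_iG_i(t)^{1/v_i}\le v_i-q_i(t)+v_if(v_i)\,\mathbb I[a_i\le t<2a_i]+v_ig(v_i)\,\mathbb I[2a_i\le t<3a_i].$$
Section A shows that $f+g\le0.55$ on $(0,1]$. Since $v_ia_i\le\int_0^b(v_i-q_i(t))\,dt$, the integral is at most $1.55L_x$.

Averaging over $x\in Q$ completes the proof. ∎

Next we show that some good fractional solution has a bounded density with respect to $P$. It is used only in the analysis.

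**Lemma 3.3.** *There is a fractional solution $\nu$, determined before Phase 3, in which each $\nu_i$ is supported on points admissible for $i$, and*
$$\sum_i\nu_i\le Cn\cdot P,\qquad \mathbb E\,L(\nu)\le R_n(\mathcal A)+6\epsilon,\qquad \tau\,\mathbb E\sum_i(1-|\nu_i|)\le2\epsilon .$$

*Proof.* Let $\delta_c$ be the fractional solution that puts a unit mass on $c_i$ in each slot $i$.

*The cost of $\delta_c$.* If $\mathcal A(S)$ is empty, its risk is $1\ge L(\delta_c)$. Otherwise, fix a point $x$ of $Q$ and let $c_i$ be its nearest center in $\mathcal A(S)$. Each of the following events has probability at most $\epsilon$, the last two by exchangeability:

- The index $i$ is discarded.
- $\rho(c_i,\Lambda)>\rho(c_i,\Lambda_0)$.
- $\rho(x,c_j)<\rho(c_j,\Lambda_0)$ for some $j\le k'$.

If none occurs, then $i$ is a slot and $d_i(x,c_i)\le\rho(x,c_i)+\epsilon$. Hence $\mathbb E\,L(\delta_c)\le R_n(\mathcal A)+4\epsilon$.

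*Centers that are not light.* Let $\phi(z)=\mathrm{gain}(z\mid T_0)$ if $z$ is eligible and not light, and $\phi(z)=0$ otherwise. Gains only decrease during Phase 2, so each of its $un$ steps has an expected realized gain of at least $\mathbb E\int\phi\,dP$. The total gain is at most $1$. Since $S$ is independent of $(Q,T_0)$,
$$\mathbb E\sum_i\phi(c_i)\le n\,\mathbb E\int\phi\,dP\le\epsilon.\tag{2}$$

*Centers that the leaders reveal.* Relabel the slots in increasing order of the pair (position of $\ell_i$ in $\Lambda$, $r_i$). Let $\sigma$ be the resulting sorted list of pairs. The number $V$ of possible lists satisfies
$$V\le\binom{u^2k(u+1)+k}{k}\le(2eu^3)^k .$$

Condition on $\Lambda$, which is independent of $S$. Let $\pi_i$ be the conditional law of $c_i$ given also $\sigma$. The centers are distinct points of $S$, so $\sum_i\pi_i\le nP/\Pr[\sigma\mid\Lambda]$. Let $H_\sigma$ be the set on which the density of $\sum_i\pi_i$ with respect to $P$ exceeds $Cn$. Then $P(H_\sigma)\le k/(Cn)$. We claim that
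$$\mathbb E\,|\{i:c_i\in H_\sigma\}|\le\epsilon^2k.\tag{3}$$

Suppose first that $k<u^2$. The set $H_\sigma$ is null unless $\Pr[\sigma\mid\Lambda]<1/C$, and this happens with probability at most $V/C\le\epsilon^2$. This gives (3).

Now suppose that $k\ge u^2$. For each fixed list $\sigma'$, the number $Y_{\sigma'}$ of pool points in $H_{\sigma'}$ is binomial, and
$$\mathbb E\,C^{Y_{\sigma'}}\le\exp\big(nP(H_{\sigma'})(C-1)\big)\le e^k .$$
By Jensen's inequality,
$$C^{\mathbb EY_\sigma}\le\sum_{\sigma'}\mathbb E\,C^{Y_{\sigma'}}\le Ve^k\le(15u^3)^k .$$
Since $C\ge(15u^3)^{u^2}$, we get $\mathbb EY_\sigma\le k/u^2$, which again gives (3).

*The solution.* Let $\nu_i$ be the restriction of $\pi_i$ to the light points outside $H_\sigma$. The support and density conditions hold by construction.

Obtain $\hat\nu$ from $\delta_c$ by deleting every center that lies in $H_\sigma$ or is not light, and put
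$$J=\sum_i\phi(c_i)+\tau\,|\{i:c_i\in H_\sigma\}| .$$
The deletions raise $L$ by at most $J$, and their number is at most $J/\tau$. By (2) and (3), $\mathbb EJ\le2\epsilon$.

The pair $(Q,T_0)$ is independent of $(\Lambda,\sigma,(c_i))$. Therefore, given $(\Lambda,\sigma,Q,T_0)$, the function $L$ is fixed and the mean of $\hat\nu$ is $\nu$. The second assertion now follows from the convexity of $L$, and the third from linearity. ∎

Let $y_i$ put mass $1/u^2$ on each point assigned to slot $i$ in Phase 3. The next lemma shows that $y$ is nearly as good as $\nu$, although the algorithm does not know $\nu$.

**Lemma 3.4.** *We have $\mathbb E\,L(y)\le\mathbb E\,L(\nu)+4\epsilon$. In every round, the expected number of slots left vacant is at most $3\epsilon/\tau$.*

*Proof.* At each moment of a block, consider the set of points that would be assigned if they arrived next. This set only shrinks during the block, because scores decrease and slots fill up. A block makes at most $k$ assignments, so its final set has expected $P$-mass at most $k/N$.

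Let $W_s$ be the union of the final sets of the $u^2$ blocks of round $s$. The density bound gives
$$\tau\,\mathbb E\sum_i\nu_i(W_s)\le\tau\cdot Cn\cdot\frac{u^2k}N=\epsilon.\tag{4}$$

Let $h_s$ be the backlog just before step 3 of round $s$. Take a point $z\notin W_s$ that is admissible for $i$. Let $\theta$ be the largest threshold that does not exceed its score under $h_s$. If $i$ were vacant at the end of block $\theta$, then $z$ would belong to $W_s$. Hence $i$ is filled in round $s$, by a point whose score at that time is at least
$$\theta\ \ge\ \epsilon\int_{D_i(z)}h_s\,d\mu-\Delta.\tag{5}$$

In particular, a slot left vacant has $\nu_i(W_s)=|\nu_i|$. The number of such slots is thus at most $\sum_i(1-|\nu_i|)+\sum_i\nu_i(W_s)$. Lemma 3.3 and (4) give the second assertion.

Let $\Gamma_s$ be the total score of the assignments of round $s$. Integrate (5) against $\nu_i$ outside $W_s$, and sum over $i$. Since scores lie in $[0,\tau]$ and $k\Delta=\epsilon$, Eq. (4) yields
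$$\mathbb E\,\Gamma_s\ge\epsilon\,\mathbb E\int h_s(\omega)\,\nu(\omega)\,d\mu-2\epsilon.\tag{6}$$

Consider the potential $\Phi=\frac\epsilon2\int h(h+1)\,d\mu$. An assignment decreases $\Phi$ by exactly its score. Step 3 increases $\Phi$ by
$$\epsilon\int(h_s+1)\,\mathbb I[h_s<u]\,d\mu\le\epsilon\int h_s\,d\mu+\epsilon-\mu\{h_s=u\}.$$
The potential starts at zero and is never negative, so its total increase is at least $\sum_s\Gamma_s$. Using (6) and $0\le\epsilon h_s\le1$, we obtain
$$\sum_s\mathbb E\,\mu\{h_s=u\}\le\sum_s\Big(\mathbb E\int\epsilon h_s(\omega)(1-\nu(\omega))\,d\mu+3\epsilon\Big)\le u^2\big(\mathbb E\,L(\nu)+3\epsilon\big).$$

Finally, fix $\omega\in\Omega$ and let $b(\omega)$ be the number of rounds with $h_s(\omega)=u$. The backlog at $\omega$ rises $u^2-b(\omega)$ times, falls at most $u^2y(\omega)$ times, and ends at a value of at most $u$. Hence $(1-y(\omega))^+\le(b(\omega)+u)/u^2$. Integrating over $\Omega$ proves the first assertion. ∎

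We now combine the three lemmas.

*Proof of Theorem 3.1.* The settling coins and the indices $s_i$ affect only which points are selected. They do not affect $T_0$ or the assignments. Condition on all other randomness.

For each slot with $y_i\neq0$, fill its vacant rounds with copies of a point assigned to it in another round. This gives a solution $y'\ge y$ to which Lemma 3.2 applies. The coins and the indices $s_i$ implement exactly the rounding of $y'$ in that lemma.

The set $T_{\rm out}$ contains $T_0\cup T'$, except possibly for the copies. Each copy is light, so omitting it costs at most $\tau$. By Lemma 3.4, the expected total cost of these omissions is at most $3\epsilon$. Therefore
$$\mathbb E\,R(Q,T_{\rm out})\le\alpha\,\mathbb E\,L(y)+3\epsilon\le\alpha\big(R_n(\mathcal A)+10\epsilon\big)+3\epsilon .$$

The output is one of at most $(em/k)^k$ subsets of the rest of the stream, and this family is independent of $Q$. By (1), replacing $Q$ by $P$ costs at most $\sqrt{k\ln(em/k)/m}\le\epsilon$. Since $\alpha<1.8$, the theorem follows. ∎

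### 3.2 Optimality of the multiplicative factor

The next bound applies to all no-substitution algorithms, including those that know the instance and have unlimited running time. It is proved in Section B.

**Theorem 3.5.** *Fix $k\ge2$. In each of the cases below, there are a constant $R_0>0$ and a sequence of finite instances with $\mathrm{OPT}_n\le R_0+o(1)$, on which every no-substitution algorithm reading $m$ points has $\mathbb E\,R(P,T_{\rm out})\ge\alpha R_0-o(1)$.*

1. *$m=o(n^{k/(k-1)})$ and $\alpha=\alpha_k$.*
2. *$m=o(n^2)$, $\alpha=3/2$, and all points are eligible.*

Together with Theorem 3.1, this shows that **the optimal factor is exactly $\alpha_k$ whenever $m=\omega(n)$ and $m=o(n^{k/(k-1)})$**. When all points are eligible and $m$ is between $\omega(n)$ and $o(n^2)$, the optimal factor is exactly $3/2$ for $k=2$, and lies in $[1.5,1.55]$ for every larger $k$.

## 4 Approaching the Offline Risk: Polynomially Longer Streams

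A pool contains about $n^k$ tuples of centers, so one might expect that a stream must have length $n^{\Omega(k)}$ to compete with it. In fact, the exponent needs to depend only on the accuracy.

**Theorem 4.1.** *For every integer $c\ge8$ there is an $n_0$ such that, for all $n\ge\max(k,n_0)$, some no-substitution algorithm reads at most $n^c$ points and satisfies, on every instance,*
$$\mathbb E\,R(P,T_{\rm out})\le\Big(1+\frac2{c-6}\Big)\mathrm{OPT}_n+O(1/n).$$

No fixed exponent brings the factor down to $1$. The following theorem is proved in Section C.

**Theorem 4.2.** *Let $c\ge1$ be an integer, $d=2c+1$ and $k=d+d^2$. There are a constant $R_0>0$ and finite instances, with all points eligible and $\mathrm{OPT}_n\le R_0+o(1)$, on which every no-substitution algorithm reading $n^c$ points has*
$$\mathbb E\,R(P,T_{\rm out})\ge\Big(1+\frac1{64\,d^{3/2}}\Big)R_0-o(1).$$

The algorithm for Theorem 4.1 is the recursion of SKM2 (Hess and Sabato, 2020) with different parameters. Our contribution is its analysis against $\mathrm{OPT}_n$. In this section, set
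$$b=c-6,\qquad q=\tfrac14(2n)^{-(b+1)},\qquad N=(2n)^{b+4}.$$
The algorithm first reads samples $S_0,S_1,\dots,S_k$ of $N$ points each.

**Definition 4.3.** A sequence $Z$ of $k$ points is *$r$-good* if $R(S_0,Z\cap F)\le r$. For a sequence $Z$ of length $j<k$, let $G_r(Z)$ be the set of points $z$ for which the extended sequence $Zz$ is $r$-good. Then $Z$ is *$r$-good* if at least $2qN$ points of $S_{j+1}$ lie in $G_r(Z)$.

Let $r^*$ be the smallest $r\in\{0,1/n,\dots,1\}$ for which the empty sequence is $r$-good. The algorithm reads $k$ further blocks of $N$ points. In each block, it appends the first point that keeps its sequence $r^*$-good, and selects that point if it is eligible. If a block has no such point, it stops. For large $n$, it reads at most $(2k+1)N\le n^c$ points.

*Proof of Theorem 4.1.* Draw an independent pool $S\sim P^n$. Let $U$ consist of $S$ and the last $k$ blocks. Consider the following two events.

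- **(a)** For every grid value $r$ and every sequence $Z$ of fewer than $k$ points of $U$: if $Z$ is $r$-good then $P(G_r(Z))\ge q$, and otherwise $P(G_r(Z))\le4q$.
- **(b)** For every set $T$ of at most $k$ points of $U\cup S_1\cup\dots\cup S_k$, we have $|R(S_0,T)-R(P,T)|\le1/n$.

For $Z$ of length $j$ at fixed positions of $U$, the set $G_r(Z)$ is independent of $S_{j+1}$. By Chernoff's bound, each statement in (a) fails with probability at most $e^{-qN/3}=e^{-2n^3/3}$. By Hoeffding's bound, each statement in (b) fails with probability at most $2e^{-2N/n^2}$. There are $\exp(O(cn\log n))$ statements. Thus, for large $n$, both events hold with probability at least $1-1/n$.

Under (a), the algorithm always waits for a set of mass at least $q$. The probability that some block misses such a set is at most $ke^{-qN}$. Hence, with probability $1-O(1/n)$,
$$R(P,T_{\rm out})\le r^*+1/n .$$

It remains to bound $r^*$. Assume $r^*>0$ and let $r=r^*-1/n$, so that the empty sequence is not $r$-good. We extend it to a sequence of length $k$ that has a small risk and is still not $r$-good.

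*Most of the best centers can be appended.* Let $c_1,c_2,\dots$ be the best set of at most $k$ eligible points of $S$. Let $w_i$ be the contribution of the cluster of $c_i$ to the risk, and order the centers so that $w_1\ge w_2\ge\cdots$. Put $W=\sum_iw_i$, so $\mathbb EW=\mathrm{OPT}_n$.

Start with the empty sequence $Z$ and scan the centers in order. *Reject* $c_i$ if $Zc_i$ is $r$-good, and append it to $Z$ otherwise. The sequence $Z$ is never $r$-good. By (a), each rejected center therefore lies in a set $G_r(Z)$ of mass at most $4q$.

Condition on $S_0,\dots,S_k$. Fix a list of $i$ distinct positions of $S$, and mark $s$ of them. Consider the event that each marked point lies in a set $G_r(Z)$ of mass at most $4q$, where $Z$ consists of the unmarked points preceding it in the list. Revealing the points in order shows that this event has probability at most $(4q)^s$. There are at most $(2n)^i$ marked lists of length $i$. Thus, the probability that (a) holds and, for some $s$, the $s$-th rejection occurs before position $bs$, is at most
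$$\sum_{s\ge1}\sum_{i<bs}(2n)^i(4q)^s\le\sum_{s\ge1}(2n)^{-s}\le1/n .$$
Outside this event, the rejected clusters have total cost at most $w_b+w_{2b}+\dots\le W/b$.

*The rejected centers can be replaced.* Call $x\in\mathcal X$ *exceptional* if, for some eligible $z\in S$ and some $j\in[k]$, fewer than $2qN$ points of $S_j$ lie in $F\cap\mathrm{Ball}(x,\rho(x,z))$. Among any $N+1$ points, at most $2qN$ are eligible and have fewer than $2qN$ other eligible points at least as close to $x$. By exchangeability, the exceptional points have expected mass at most $2qnk\le1/n$.

Let $c_i$ be rejected, and let $X_i$ be the non-exceptional part of its cluster. If $P(X_i)>0$, choose $x_i\in X_i$ with $P(X_i)\rho(x_i,c_i)\le w_i$. Let $j$ be the current length of $Z$. At least $2qN$ points of $S_{j+1}$ lie in $F\cap\mathrm{Ball}(x_i,\rho(x_i,c_i))$, while fewer than $2qN$ lie in $G_r(Z)$. We can thus append an eligible point of this ball without making $Z$ $r$-good. The new point is within $2\rho(x_i,c_i)$ of $c_i$, so it serves $X_i$ at a cost of at most $3w_i$.

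Finally, pad $Z$ to length $k$ with points of the samples $S_j$, keeping it not $r$-good. By (b),
$$r^*-\frac1n<R(S_0,Z\cap F)\le\Big(1+\frac2b\Big)W+P(\text{exceptional points})+\frac1n .$$
Taking expectations, and bounding the risk by $1$ on the failure events, proves the theorem. ∎

## 5 Discussion

Irrevocable selection has a price that no amount of computation removes. With a set of eligible points and a stream of length $\omega(n)$ and $n^{1+o(1)}$, the worst case of this price over $k$ is exactly $1+2/e$. The same constant is the hardness bound for offline $k$-median with candidate centers (Jain et al., 2002), for which a matching algorithm was recently announced (OpenAI, 2026). Both lower bounds rest on a perfect cover that is out of the algorithm's reach. In the offline case the cover is hard to compute, while in our case its parts are too rare to wait for.

Three questions remain open. When all points are eligible and $k\ge3$, we do not know whether the optimal factor is exactly $3/2$. The exponent needed for a factor of $1+\epsilon$ is determined only up to the range between $\epsilon^{-2/3}$ and $\epsilon^{-1}$. Finally, the ratio $m/n$ in Theorem 3.1 is polynomial in $1/\epsilon$ only for fixed $k$, and a practical algorithm would need a polynomial bound for all $k$.

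# Supplementary Material

## A The numerical inequality in Lemma 3.2

The expansions
$$\ln f(v)=-\sum_{j\ge1}\frac{(4/5)^jv^{j-1}}j,\qquad \ln g(v)=\frac{\ln(4/5)}v-\sum_{j\ge1}\frac{v^{j-1}}j$$
show that both logarithms are concave on $(0,1)$. Hence, for any $w\in(0,1)$,
$$f(v)+g(v)\le f(w)\,e^{(\ln f)'(w)(v-w)}+g(w)\,e^{(\ln g)'(w)(v-w)}.$$
The right-hand side is convex in $v$, so on any interval it is largest at an endpoint. Three choices of $w$ cover $(0,1]$.

| Interval | $w$ | $f(w)$ | $(\ln f)'(w)$ | $g(w)$ | $(\ln g)'(w)$ | Upper bounds at the endpoints |
|---|---|---|---|---|---|---|
| $(0,\frac14]$ | $\frac14$ | 0.4096 | −0.4297 | 0.1296 | 2.8399 | 0.520, 0.540 |
| $[\frac14,\frac12]$ | $\frac13$ | 0.3944 | −0.4813 | 0.1517 | 1.1575 | 0.549, 0.549 |
| $[\frac12,1]$ | $\frac12$ | 0.3600 | −0.6234 | 0.1600 | −0.3348 | 0.520, 0.400 |

Thus $f+g\le0.55$ on $(0,1]$.

## B Optimality of the multiplicative factor

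*Proof of Theorem 3.5.* Choose integers $D$ such that $\max(m,n)=o(D)$ and $D=o(n^{k/(k-1)})$. Let $\eta\to0$ slowly enough that $(\eta n)^k/D^{k-1}\to\infty$.

The space consists of *clients* $x\in[k]^D$ and *facilities* $(j,i)\in[D]\times[k]$. The $k$ facilities with the same $j$ form a *family*. The distance between $x$ and $(j,i)$ is $1/3$ if $x_j=i$, and $1$ otherwise. Distinct clients are at distance $2/3$, and so are distinct facilities. This is a metric, since the endpoints of two consecutive edges of length $1/3$ are of the same type. The distribution $P$ spreads mass $1-\eta$ uniformly over the clients, and mass $\eta$ uniformly over the facilities.

*The pool.* A complete family serves every client at distance $1/3$. In a sample whose size is Poisson with mean $n/2$, the facilities appear independently. Each appears with probability $1-e^{-\lambda}\ge\lambda/2$, where $\lambda=\eta n/(2kD)$. The probability that no family is complete is at most $\exp(-D(\lambda/2)^k)=o(1)$. This sample has at most $n$ points with probability $1-o(1)$, so $\mathrm{OPT}_n\le1/3+o(1)$.

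*The stream.* At any time, the selected facilities belong to at most $k$ families. The next point belongs to one of these with probability at most $k/D$. Hence, with probability at least $1-mk/D=1-o(1)$, the selected facilities come from distinct families. In that case, the events that they are at distance $1/3$ from a random client are independent, and each has probability $1/k$.

For case 1, let $F$ be the set of facilities and $R_0=1/3$. With probability $1-o(1)$, at least a $(1-1/k)^k$ fraction of the clients is at distance $1$ from $T_{\rm out}$. The others are at distance $1/3$. The expected risk is therefore at least $\alpha_k/3-o(1)$.

For case 2, first let $k=2$, $F=\mathcal X$ and $R_0=1/3$. If no client is selected, the same argument gives a risk of at least $1/2-o(1)$. If a client is selected, then at most one facility is selected. Half of the clients, up to a set of mass $o(1)$, are then at distance at least $2/3$ from $T_{\rm out}$. The risk is again at least $1/2-o(1)$.

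For $k>2$, take the instance for two centers, multiply its distances by $1/k$, and give it total mass $1/2$. Divide the remaining mass equally among $k-2$ new points, each at distance $1$ from all other points. Then $\mathrm{OPT}_n\le R_0+o(1)$ for $R_0=1/(6k)$. An algorithm that omits a new point has risk at least $1/(2k)$. Otherwise it has at most two centers in the original instance, and with probability $1-o(1)$ its risk is at least $1/(4k)-o(1)=\frac32R_0-o(1)$. ∎

## C The lower bound for polynomial streams

*Proof of Theorem 4.2.* Let $D=\lfloor n^{1/(d+1)}\rfloor$ and $\gamma=1/(4\sqrt d)$. The space consists of $k=d+d^2$ *groups* and a set of clients.

- For $i\in[d]$, *row group* $i$ has one point for each label $v\in\mathbb Z_D^{d^2}$.
- For $j\in[d^2]$, *column group* $j$ has one point for each label $w\in\mathbb Z_D^{d}$ with $\sum_iw_i=0$.
- A client is a triple $(i,j,\xi)$ with $i\in[d]$, $j\in[d^2]$ and $\xi:\mathbb Z_D\to\{0,1\}$. It is *covered* by the point $v$ of row group $i$ if $\xi(v_j)=1$, and by the point $w$ of column group $j$ if $\xi(w_i)=0$.

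Distinct points of the same group are at distance $\gamma$. A client is at distance $1-\gamma$ from the points that cover it. All other distances between distinct points are $1$. Since $\gamma\le1/4$, this is a metric.

The distribution $P$ spreads mass $\gamma$ uniformly over the clients, and mass $(1-\gamma)/k$ uniformly over each group. Every single point has mass $o(1)$. Let $R_0=2\gamma(1-\gamma)$. This is the risk when all group points pay $\gamma$ and all clients pay $1-\gamma$. No unselected point can pay less than these amounts.

*The pool.* With probability $1-o(1)$, the pool has $\Omega(n)$ points in every group. Condition on these counts. There are $\Omega(n^d)$ ways to take one pool point from each row group. For each, the labels sum to zero with probability $D^{-d^2}$, and these events are pairwise independent. Since $D^{d^2}=o(n^d)$, Chebyshev's inequality shows that, with probability $1-o(1)$, some choice $v^{(1)},\dots,v^{(d)}$ sums to zero.

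Each column group has only $D^{d-1}\le n^{(d-1)/(d+1)}$ labels, so with probability $1-o(1)$ all of them appear in the pool. From column group $j$, take the label $(v^{(1)}_j,\dots,v^{(d)}_j)$. The resulting $k$ points meet every group and cover every client. Hence $\mathrm{OPT}_n\le R_0+o(1)$.

*The stream.* At any time, there are at most $2^k$ ways to choose $d-1$ selected row points. For a fixed choice, the probability that a new row label makes the sum vanish in at least $d^2/2$ coordinates is at most $2^{d^2}D^{-d^2/2}$. Since $d^2/(2(d+1))>c$, the probability that this ever happens in $n^c$ steps is $o(1)$. Assume that it does not happen.

If $T_{\rm out}$ misses a group, the points of that group pay at least $1-\gamma$. The risk then exceeds $R_0-o(1)$ by at least
$$\frac{(1-2\gamma)(1-\gamma)}k\ge\frac3{16d^2}\ge\frac{\gamma^2}{8d}.$$

Otherwise, $T_{\rm out}$ consists of exactly one point from each group, with row labels $v^{(i)}$ and column labels $w^{(j)}$. For at least half of the columns $j$, we have $\sum_iv^{(i)}_j\ne0$. For each such $j$ there is an $i$ with $w^{(j)}_i\ne v^{(i)}_j$, and a quarter of the clients $(i,j,\cdot)$ are uncovered. Thus at least a $1/(8d)$ fraction of all clients pays an extra $\gamma$. The risk again exceeds $R_0-o(1)$ by at least $\gamma^2/(8d)$.

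Since $R_0\le2\gamma$, this excess is at least $R_0\gamma/(16d)=R_0/(64\,d^{3/2})$. ∎
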